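# An Exact Variance-Dependent Analysis of UCBVI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drago, Mussi and Metelli (2025) lowered the constants in the bonus and in the regret bound of `UCBVI`. We ask where such refinements must stop when regret is measured against the total variance $\mathbb V_K$ met in $K$ episodes. For large MDPs and $\mathbb V_K=K^{\alpha+o(1)}$ with $0<\alpha<1$, we prove that `UCBVI` with a still smaller bonus has, with probability $1-\delta$, regret at most
$$(1+o(1))\sqrt{8HSA\,\mathbb V_K\,\ln(1/\delta)\,\tanh\frac{\ln(K/\mathbb V_K)}{4H}}.$$
We also prove that no algorithm can improve this expression, even by a constant factor.

## 1 Introduction

Finite-horizon tabular RL with stage-independent transitions has minimax regret $\sqrt{HSAT}$ up to logarithms, for $S$ states, $A$ actions, horizon $H$ and $T=HK$ steps (Azar et al., 2017; Domingues et al., 2021). Recent work studies what this rate hides. Drago et al. (2025) reduce the Bernstein-Freedman bonus of `UCBVI` and obtain the leading term $24eL\sqrt{HSAT}$, with $L=\ln(5HSAT/\delta)$. Lee and Oh (2025) sharpen the logarithms. For stage-dependent transitions, Zamir et al. (2026a) remove them from the expected regret.

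A Bernstein bonus also adapts to the variance of the problem (Zanette and Brunskill, 2019). The strongest guarantees of this kind have leading term $\widetilde O(\sqrt{SA\mathbb V_K})$, where $\mathbb V_K$ is the variance accumulated along the trajectories (Zhou et al., 2023; see Zamir et al., 2026b, for infinite horizons). To our knowledge, their optimal logarithms and constants are unknown. Precise asymptotics are available for UCB in bandits (Kalvit and Zeevi, 2021; Han et al., 2024), where they show that UCB misses the minimax expected regret.

The analysis of Drago et al. (2025) passes through $\mathbb V_K$. On the way it pays a factor $e$, a model error as large as the bonus, and a second logarithm coming from Cauchy–Schwarz. We ask which of these costs belong to the proof, which to `UCBVI`, and which to every algorithm. The first two belong to the proof, and the bonus can be reduced by a further factor $\sqrt2$. The second logarithm is unavoidable until it saturates at $4H$. Once these are accounted for, `UCBVI` matches a lower bound for all algorithms up to a factor $1+o(1)$.

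## 2 Setting

**Notation.** We write $[n]=\{1,\dots,n\}$. The mean and variance of $f$ under a distribution $p$ are $pf$ and $\mathrm{Var}_p f$. The letter $C$ denotes an absolute constant.

**Markov Decision Processes.** An MDP has $S$ states, $A$ actions and horizon $H\ge2$. Each state-action pair $z=(x,a)$ has a known deterministic reward $R(z)\in[0,1]$ and an unknown next-state distribution $P_z$. Neither depends on the stage. The functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ count the rewards of stages $h,\dots,H$.

**Interaction with the Environment.** An *instance* is an MDP together with a sequence of initial states $x_{1,1},\dots,x_{K,1}$, revealed one at a time. We assume $T=HK\ge3$. In episode $k$ the agent selects, possibly at random, a deterministic stage-dependent policy $\pi_k$ and visits the pairs $z_{k,1},\dots,z_{k,H}$. With $\sigma_h^2(z)=\mathrm{Var}_{P_z}V^*_{h+1}$, we define
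$$\mathrm{Reg}=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_{k,1}),\qquad \mathbb V_K=\sum_{k=1}^K\sum_{h=1}^H\sigma_h^2(z_{k,h}).$$
The second quantity is the total multi-step conditional variance of Zhou et al. (2023).

## 3 UCBVI

We use the algorithm in the form given by Drago et al. (2025). Before episode $k$, let $N_k(z)$ count the visits to $z$, and let $N'_{k,h}(y)$ count the visits to state $y$ at stage $h$. Let $\widehat P_{k,z}$ be the empirical next-state distribution.

Start from $Q_{0,h}=H-h+1$. In episode $k$, set $Q_{k,H}=R$ and compute, for $h=H-1,\dots,1$,
$$Q_{k,h}(z)=\min\big\{Q_{k-1,h}(z),\;R(z)+\widehat P_{k,z}V_{k,h+1}+b_{k,h}(z)\big\},$$
where $V_{k,h}(x)=\max_aQ_{k,h}(x,a)$. For $h<H$, unvisited pairs keep their initial value. The policy $\pi_k$ is greedy with respect to $Q_k$.

For parameters $\lambda\ge2$ and $\Gamma\ge0$, we consider the bonuses
$$b_{k,h}(z)=\sqrt{\frac{2\lambda\,\mathrm{Var}_{\widehat P_{k,z}}V_{k,h+1}}{N_k(z)}}+\frac{H\lambda}{N_k(z)}+\rho_{k,h}(z).\tag{1}$$
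Here $\rho_{k,h}$ is any function of the past that satisfies
$$0\le\rho_{k,h}(z)\le\Gamma\Big(\frac1{N_k(z)}+\widehat P_{k,z}\phi_{k,h+1}\Big),\qquad \phi_{k,h}(y)=\frac1{\max\{1,N'_{k,h}(y)\}}.$$
The bonus we propose has $\Gamma=0$. The term $\rho$ is there to cover the published Bernstein-Freedman bonuses. That of Azar et al. (2017) has $\lambda=4L$, and that of Drago et al. (2025) has $\lambda=2L$. By $2\sqrt{uv}\le u+v$, both satisfy the condition with $\Gamma=150H^{3/2}S\sqrt A\,L$.

## 4 An Exact UCBVI Analysis

The upper and lower bounds both involve
$$\psi_H(u)=4H\tanh\frac{u}{4H},\qquad u\ge0.$$
This function is concave in $u$, increasing in $u$ and $H$, and homogeneous of degree one in $(H,u)$. It lies between $\frac34\min\{u,4H\}$ and $\min\{u,4H\}$.

### 4.1 Upper Bound

**Theorem 1 (Regret of `UCBVI`).** *Let $\varepsilon\in(0,1]$ and*
$$\delta_\lambda=10HSA\,\lambda e^{-\lambda}\ln T,\qquad \eta=\sqrt{\frac{2\ln(4H\log_2(2T))}{\lambda}+\frac4{SA}}.$$
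*On every instance, with probability at least $1-\delta_\lambda$, `UCBVI` with the bonus (1) satisfies*
$$\mathrm{Reg}\le e^{2\varepsilon}(1+\eta)\sqrt{2\lambda SA\,\mathbb V_K}\left(2+\sqrt{\psi_H\Big(\ln\frac{H^2T}{4\mathbb V_K}\Big)}\right)+\frac C\varepsilon H(H+\Gamma)S^2A(\lambda+\ln T)^2.$$
*The first term is read as zero when $\mathbb V_K=0$.*

When $T\ge2L\ln T$, the choice $\lambda=L$, $\Gamma=0$ gives confidence $1-\delta$. Relative to Theorem 2 of Drago et al. (2025):

- the coefficient $4$ under the square root of their term (A) becomes $2$;
- the coefficient $7/3$ of their term (B) becomes $1$;
- their correction term (C) is dropped;
- for fixed $\varepsilon$, the remainder keeps the order $H^2S^2AL^2$.

That (C) can be avoided by a monotonicity argument is due to Zhang et al. (2021), who use larger constants. Theorem 1 also improves the worst-case guarantee.

**Corollary 2 (Worst case).** *Fix $H\ge3$, $S$ and $A$, and let $K\to\infty$ with $\lambda,\Gamma\le K^{o(1)}$. With probability at least $1-\delta_\lambda-e^{-\lambda}$,*
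$$\mathrm{Reg}\le(1+o(1))(1+\eta)\big(2+\sqrt{\ln H}\big)\sqrt{\lambda HSAT/2}.$$

For the unmodified algorithm of Drago et al. (2025), the coefficient of $\sqrt{HSATL}$ thus falls from $24e\sqrt L$ to $(1+2/\sqrt{SA})(2+\sqrt{\ln H})+o(1)$.

### 4.2 Lower Bound

We now let $K\to\infty$. The other parameters and the algorithm may depend on $K$, subject to
$$HSA=K^{o(1)},\qquad A\to\infty,\qquad S/H\to\infty,\qquad H/\log_A(SA)\to\infty.\tag{R}$$
For example, one may take $S=A=H^2$ with $H\to\infty$ arbitrarily slowly.

Call $\lambda$ *admissible* if $\lambda\le K^{o(1)}$ and $\lambda/\ln(HSA\ln K)\to\infty$. Write $\Lambda=\ln(1/\delta)$. Then $\Lambda$ is admissible for $\delta=1/K$, and $L$ is admissible even for constant $\delta$. Define
$$\Psi_\lambda(v)=\sqrt{2\lambda SA\,v\,\psi_H\big(\ln(K/v)\big)}.$$

We call an algorithm *variance-adaptive at level $\delta$* if there is $G=K^{o(1)}$ such that, on every instance,
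$$\Pr\big(\mathrm{Reg}>G(1+\sqrt{\mathbb V_K})\big)\le\delta.\tag{2}$$
Any guarantee $\widetilde O(\sqrt{SA\mathbb V_K}+\mathrm{poly}(H,S,A))$ implies (2), whatever its constants and logarithms.

**Theorem 3 (Lower bound for all algorithms).** *Assume (R), let $\Lambda$ be admissible, and fix $\alpha\in(0,1)$. For every algorithm that is variance-adaptive at level $\delta$, there are instances on which, with probability $1-o(1)$,*
$$\mathbb V_K=K^{\alpha+o(1)}\qquad\text{and}\qquad \mathrm{Reg}\ge(1-o(1))\,\Psi_\Lambda(\mathbb V_K).$$

The instances repeatedly offer a deterministic option that is slightly better than many random ones. Taking it adds no variance, so (2) leaves the agent no allowance for being wrong about it. The agent must therefore test every random option at level $\delta$. The initial states then reduce the gap, and they move the same pairs to stages where their variance is smaller. There are at most $H$ such stages, which is why the logarithm saturates.

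**Corollary 4 (Exact regret and smallest bonus).** *Assume (R), let $\lambda$ be admissible, and let $\Gamma\le K^{o(1)}$. Then `UCBVI` with the bonus (1) has the following properties.*

1. *On every instance, with probability at least $1-\delta_\lambda$, we have $\mathrm{Reg}\le(1+o(1))\Psi_\lambda(\mathbb V_K)$ whenever $\ln\mathbb V_K/\ln K$ lies in a fixed compact subset of $(0,1)$.*
2. *For every $\alpha\in(0,1)$ there are instances on which, with probability $1-o(1)$, we have $\mathbb V_K=K^{\alpha+o(1)}$ and $\mathrm{Reg}=(1+o(1))\Psi_\lambda(\mathbb V_K)$.*
3. *If $\Lambda$ is admissible and $\limsup\lambda/\Lambda<1$, the algorithm is not variance-adaptive at level $\delta$.*

For admissible $\Lambda$, the solution of $\delta_\lambda=\delta$ satisfies $\lambda\sim\Lambda$. With this choice, `UCBVI` attains the bound of Theorem 3. The optimal regret has two limiting forms:
$$\Psi_\Lambda(v)\sim\begin{cases}\sqrt{2SA\,v\,\ln(1/\delta)\ln(K/v)}&\text{if }H\gg\ln K,\\[2pt] \sqrt{8HSA\,v\,\ln(1/\delta)}&\text{if }H\ll\ln K.\end{cases}$$

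### 4.3 Expected Regret

Both logarithms remain when only an expected regret bound is required.

**Theorem 5 (Expected regret).** *Assume (R) and fix $\alpha\in(0,1)$. Suppose an algorithm satisfies $\mathbb E\,\mathrm{Reg}\le G(1+\sqrt{\mathbb E\mathbb V_K})$ on every instance, with $G=K^{o(1)}$. Then there are instances with $\mathbb E\mathbb V_K=K^{\alpha+o(1)}$ on which, for large $K$,*
$$\mathbb E\,\mathrm{Reg}\ge c_\alpha\sqrt{SA\;\mathbb E\mathbb V_K\,\ln K\,\min\{H,\ln K\}},$$
*where $c_\alpha>0$ depends only on $\alpha$. `UCBVI` with $\lambda=2\ln T$ and $\Gamma=0$ attains this order on every instance, up to an additive $K^{o(1)}$.*

In our setting, therefore, logarithm-free bounds such as that of Zamir et al. (2026a) have no counterpart in terms of $\mathbb V_K$.

Appendices A–C contain notation, events and lemmas. Theorems 1, 3 and 5 are proved in Appendices D, E and F, together with their corollaries.

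## 5 Conclusions

Table 1 compares the three bonuses with the best guarantee available to any algorithm. On this scale, the refinement of Drago et al. (2025) gains exactly $\sqrt2$ over the original bonus. The bonus (1) with $\delta_\lambda=\delta$ leaves no constant factor to gain.

| Bonus | $\lambda$ | Ratio to the optimum | Ratio at $\delta=1/K$ |
|---|---|---|---|
| Azar et al. (2017) | $4L$ | $2\sqrt{L/\Lambda}$ | $2\sqrt2$ |
| Drago et al. (2025) | $2L$ | $\sqrt{2L/\Lambda}$ | $2$ |
| Equation (1), $\delta_\lambda=\delta$ | $(1+o(1))\Lambda$ | $1$ | $1$ |

*Table 1: Asymptotic ratios $\Psi_\lambda/\Psi_\Lambda$. Each is attained, by Corollary 4.*

The lower bounds use a non-adaptive sequence of changing initial states, and variances polynomially smaller than $K$. They do not settle the case of a single initial state, and we do not claim that Corollary 2 is tight.

## Appendix A. Notation

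For every pair $z$, draw in advance an i.i.d. sequence $y_{z,1},y_{z,2},\dots$ from $P_z$, independently across pairs. The $n$-th visit to $z$ leads to $y_{z,n}$. Let $\widehat p_{z,n}$ be the empirical distribution of the first $n$ draws. Let $\mathcal F_k$ be the history up to and including $x_{k,1}$ and $\pi_k$. Put
$$\kappa=2\lambda+2S\ln T,\qquad \iota=H\log_2(2T).$$

The Hellinger distance $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ satisfies $d^2(p,p')\le\mathrm{KL}(p\|p')$. The triangle inequality in $\ell^2$ gives
$$\sqrt{pf^2}\le\sqrt{p'f^2}+\|f\|_\infty\, d(p,p').\tag{3}$$

## Appendix B. High Probability Events

Below, $z$ ranges over all pairs, $1\le h<H$ and $1\le n<T$. We abbreviate $\mu=P_zV^*_{h+1}$. Both $V^*_{h+1}$ and $\mu$ take values in $[0,H-1]$.

Let $E_z$ be the least $s\ge0$ such that, for all $h$ and $n$,
$$(\widehat p_{z,n}-P_z)V^*_{h+1}\le2\sigma_h(z)\sqrt{s/n}+Hs/n.\tag{4}$$
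The event $\mathcal E$ is the intersection of the following three events.

- $\mathcal E_1$: for all $z,h,n$ and $0\le\theta\le1/(H-\mu)$,
$$W_n(\theta):=\sum_{i=1}^n\ln\big(1+\theta(\mu-V^*_{h+1}(y_{z,i}))\big)\le\lambda.$$
- $\mathcal E_2$: for all $z,n$, we have $d^2(\widehat p_{z,n},P_z)\le\kappa/n$.
- $\mathcal E_3$: $\sum_zE_z\le SA\ln(4\iota)+2\lambda$.

In $\mathcal E_3$ the confidence parameter is paid once, rather than once per pair. This is what makes the model error negligible.

**Lemma 6.** $\Pr(\mathcal E^c)\le\delta_\lambda-e^{-\lambda}$.

*Proof.* For $\mathcal E_1$ we use a geometric grid, in the spirit of Garivier and Cappé (2011). Fix $z,h$ and let
$$\theta_i=\frac{(1-1/\lambda)^i}{H-\mu},\qquad 0\le i\le\lceil\lambda\ln(HT)\rceil.$$
There are at most $3\lambda\ln T$ points, and the last is at most $1/(HT)$. Each $e^{W_n(\theta_i)}$ is a positive martingale with mean one. By Ville's inequality, $\sup_nW_n(\theta_i)>\lambda-1$ has probability at most $e^{1-\lambda}$.

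Suppose this happens for no $i$. The function $W_n$ is concave and vanishes at zero. Hence $W_n(\theta)\le(\theta/\theta_i)W_n(\theta_i)\le\lambda$ for $\theta\in[\theta_i,\theta_{i-1}]$. For $\theta\le1/(HT)$ we have $W_n(\theta)\le1$. Therefore $\Pr(\mathcal E_1^c)\le9HSA\lambda e^{-\lambda}\ln T$.

For $\mathcal E_2$, the method of types gives $\Pr(n\,\mathrm{KL}(\widehat p_{z,n}\|P_z)>\kappa)\le(n+1)^Se^{-\kappa}$ (Cover and Thomas, 2006, Theorem 11.2.1). A union bound yields $\Pr(\mathcal E_2^c)\le SAe^{-\lambda}$.

For $\mathcal E_3$, recall the maximal form of Bernstein's inequality. Given i.i.d. centered variables bounded by $H$ with variance $\sigma^2$, the first $n'$ partial sums are all at most $\sqrt{2n'\sigma^2s}+Hs$, except with probability $e^{-s}$. Applying this to each stage and each dyadic range of $n$ gives $\Pr(E_z>s)\le\iota e^{-s}$. Thus $\mathbb Ee^{E_z/2}\le2\sqrt\iota$. The $E_z$ are independent, so Markov's inequality gives $\Pr(\mathcal E_3^c)\le e^{-\lambda}$.

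The claim follows because $SA+2\le HSA\lambda\ln T$. ∎

## Appendix C. Technical Lemmas

Deriving empirical Bernstein bounds from betting martingales is a known technique (Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024). We combine it with the fact that $W_n$ decreases when $V^*_{h+1}$ is replaced by a larger function and $\mu$ is kept fixed.

**Lemma 7 (Optimism).** *On $\mathcal E_1$, we have $Q_{k,h}\ge Q^*_h$ for all $k$ and $h$.*

*Proof.* We use induction on $k$ and backward induction on $h$. The cases $k=0$, $h=H$ and $N_k(z)=0$ are immediate.

Otherwise, write $n=N_k(z)$, $\widehat p=\widehat p_{z,n}$ and $V=V_{k,h+1}$. By induction, $V^*_{h+1}\le V\le H-1$. It suffices to show that $u:=\mu-\widehat pV$ is at most $b_{k,h}(z)$. We may assume $0<u\le\mu$.

Let $\bar V=V-\widehat pV$. For $t\in(0,1/H)$, put $\theta=t/(1-tu)$. Then $\theta\le1/(H-\mu)$, and
$$1+\theta(\mu-V)=\frac{1-t\bar V}{1-tu}.$$
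For $w\le tH$ we have $-\ln(1-w)\le w+w^2/(2(1-tH))$. Since $V\ge V^*_{h+1}$,
$$\frac\lambda n\ge\frac{W_n(\theta)}n\ge-\ln(1-tu)+\widehat p\ln(1-t\bar V)\ge tu-\frac{t^2\,\mathrm{Var}_{\widehat p}V}{2(1-tH)}.$$
The variable $s=t/(1-tH)$ ranges over $(0,\infty)$, and the last display reads
$$u\le\frac{H\lambda}n+\frac\lambda{ns}+\frac s2\,\mathrm{Var}_{\widehat p}V.$$
The infimum over $s$ is the sum of the first two terms of (1). ∎

The next lemma refines the recursion of Azar et al. (2017). Put $B=5\kappa(H^2+\Gamma)/\varepsilon$. Define $g_{k,h}(z)=H$ if $N_k(z)=0$, and otherwise
$$g_{k,h}(z)=\min\Big\{H,\;\sigma_h(z)\sqrt{\tfrac{2\lambda}{N_k(z)}}+\big((\widehat P_{k,z}-P_z)V^*_{h+1}\big)^++\tfrac{B}{N_k(z)}\Big\}.$$
Let
$$Y_k=\sum_{h<H}\big(g_{k,h}(z_{k,h})+2\Gamma\phi_{k,h+1}(x_{k,h+1})\big).$$

**Lemma 8 (Regret decomposition).** *On $\mathcal E$, we have $\mathrm{Reg}\le e^\varepsilon\sum_k\mathbb E[Y_k\mid\mathcal F_k]$.*

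*Proof.* Fix $k$. Let $\widetilde\Delta_h=V_{k,h}-V_h^{\pi_k}$ and $U_h=V_{k,h}-V_h^*$. By Lemma 7, $0\le U_h\le\widetilde\Delta_h\le H$.

Take $h<H$ and $z=(x,\pi_k(x,h))$, and suppose $N=N_k(z)\ge1$. Write $P=P_z$, $\widehat P=\widehat P_{k,z}$, $U=U_{h+1}$ and $\phi=\phi_{k,h+1}$. The update rule gives
$$\widetilde\Delta_h(x)\le b_{k,h}(z)+(\widehat P-P)V^*_{h+1}+(\widehat P-P)U+P\widetilde\Delta_{h+1}.$$
Apply (3) to $V_{k,h+1}-PV_{k,h+1}$, to $\sqrt U$ and to $\sqrt\phi$. Using $\mathcal E_2$ and $\mathrm{Var}_PU\le H\,PU$, we obtain
$$\begin{aligned}
\sqrt{\mathrm{Var}_{\widehat P}V_{k,h+1}}&\le\sigma_h(z)+\sqrt{H\,PU}+H\sqrt{\kappa/N},\\
(\widehat P-P)U&\le2\sqrt{\kappa H\,PU/N}+H\kappa/N,\\
\widehat P\phi&\le2P\phi+2\kappa/N.
\end{aligned}$$
Since $2\lambda\le\kappa$, the terms containing $PU$ add up to at most
$$3\sqrt{\frac{\kappa H\,PU}N}\le\frac\varepsilon H\,PU+\frac{9H^2\kappa}{4\varepsilon N}.$$
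The total coefficient of $1/N$ is at most $\kappa\big(\frac52H+\frac9{4\varepsilon}H^2+3\Gamma\big)\le B$. Hence
$$\widetilde\Delta_h(x)\le g_{k,h}(z)+2\Gamma P\phi+(1+\varepsilon/H)\,P\widetilde\Delta_{h+1}.$$
When $g_{k,h}(z)=H$, which includes the case $N=0$, this holds because $\widetilde\Delta_h\le H$. Unrolling down to $\widetilde\Delta_H=0$ and using $V_1^*\le V_{k,1}$ proves the claim. ∎

The last lemma replaces the usual Cauchy–Schwarz and pigeonhole step.

**Lemma 9 (Pigeonhole with $H$ variances).** *Let $s_1,\dots,s_n\in[0,\bar s]$ take at most $H$ distinct values. If $v>0$ and $\sum_is_i^2\le v\le n\bar s^2$, then*
$$\sum_{i=1}^n\frac{s_i}{\sqrt i}\le2\sqrt v+\sqrt{v\,\psi_H\big(\ln(n\bar s^2/v)\big)}.$$

*Proof.* By rearrangement, we may assume that the sequence is nonincreasing. The sum is at most $\int_0^ns_{\lceil t\rceil}t^{-1/2}\,dt$. With $t_0=v/\bar s^2$, the interval $[0,t_0]$ contributes at most $2\sqrt v$.

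Split the rest at points $t_0\le t_1\le\dots\le t_H=n$, so that $s_{\lceil t\rceil}$ equals a constant $w_j$ on $(t_{j-1},t_j]$. This interval contributes
$$2w_j\big(\sqrt{t_j}-\sqrt{t_{j-1}}\big)=\sqrt{w_j^2(t_j-t_{j-1})}\;\sqrt{4\tanh\Big(\tfrac14\ln\tfrac{t_j}{t_{j-1}}\Big)}.$$
Cauchy–Schwarz and the concavity of $\tanh$ on $[0,\infty)$ finish the proof. ∎

## Appendix D. Proof of Theorem 1

We have $0\le Y_k\le\bar Y:=H(H+2\Gamma)$. By convexity and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$, the process
$$\exp\Big(\frac\varepsilon{\bar Y}\sum_{i\le k}\Big(\frac{\mathbb E[Y_i\mid\mathcal F_i]}{1+\varepsilon}-Y_i\Big)\Big)$$
is a supermartingale. Thus, except with probability $e^{-\lambda}$,
$$\sum_k\mathbb E[Y_k\mid\mathcal F_k]\le(1+\varepsilon)\sum_kY_k+2\bar Y\lambda/\varepsilon.\tag{5}$$
By Lemma 6, (5) and $\mathcal E$ hold together with probability at least $1-\delta_\lambda$. We bound $\sum_kY_k$ on this event.

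The terms containing $\phi$ contribute at most $2\Gamma HS(2+\ln T)$. The first $H$ visits to each pair contribute at most $H^2SA$ in total. At the $(H+i)$-th visit to $z$, we have $N_k(z)\ge i$. Let $s_{z,i}$ be the value of $\sigma_h(z)$ at that visit, and put $\Sigma_z=\sum_is_{z,i}/\sqrt i$. By (4), these later visits contribute at most
$$\sum_z\big(\sqrt{2\lambda}+2\sqrt{E_z}\big)\Sigma_z+(1+\ln T)\sum_z(B+HE_z).\tag{6}$$
By Cauchy–Schwarz and $\mathcal E_3$, the first sum is at most $(1+\eta)\sqrt{2\lambda SA}\,\big(\sum_z\Sigma_z^2\big)^{1/2}$.

Let $n_z$ be the total number of visits to $z$, and let $v_z$ be their contribution to $\mathbb V_K$. Pairs with $v_z=0$ have $\Sigma_z=0$. For the others, pad the sequence $(s_{z,i})_i$ to length $n_z$ with the value $\sigma_H(z)=0$, and apply Lemma 9 with $\bar s=H/2$. Minkowski's inequality gives
$$\Big(\sum_z\Sigma_z^2\Big)^{1/2}\le2\sqrt{\mathbb V_K}+\Big(\sum_zv_z\,\psi_H\Big(\ln\frac{H^2n_z}{4v_z}\Big)\Big)^{1/2}.$$
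The map $u\mapsto\psi_H(\ln u)$ is concave and increasing on $[1,\infty)$. By Jensen's inequality with weights $v_z/\mathbb V_K$, the inner sum is at most $\mathbb V_K\,\psi_H\big(\ln(H^2T/(4\mathbb V_K))\big)$.

Lemma 8 and (5) now give the leading term of the theorem. On $\mathcal E_3$ we have $\sum_zE_z\le CSA\kappa$, so all other terms add up to at most $C\varepsilon^{-1}H(H+\Gamma)S^2A(\lambda+\ln T)^2$. ∎

**Proof of Corollary 2.** Let $X_k\in[0,H]$ be the return of episode $k$. Let
$$Z_k=\sum_h\big(V_h^*(x_{k,h})-Q_h^*(z_{k,h})\big)\in[0,H^2].$$
Its conditional mean $r_k$ is the regret of the episode. The martingale differences $V^*_{h+1}(x_{k,h+1})-P_{z_{k,h}}V^*_{h+1}$ sum to $X_k+Z_k-V_1^*(x_{k,1})$. Hence
$$\mathbb E\Big[\sum_h\sigma_h^2(z_{k,h})\,\Big|\,\mathcal F_k\Big]=\mathrm{Var}(X_k+Z_k\mid\mathcal F_k)\le\big(H/2+H\sqrt{r_k}\big)^2.$$
By the Azuma–Hoeffding and Minkowski inequalities, except with probability $e^{-\lambda}$,
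$$\mathbb V_K\le\big(H\sqrt K/2+H\sqrt{\mathrm{Reg}}\big)^2+H^3\sqrt{K\lambda}.$$
Theorem 1 with $\varepsilon=1/\ln K$ gives $\mathrm{Reg}\le K^{1/2+o(1)}$, so $\mathbb V_K\le(1+o(1))HT/4$. In the same theorem, bound $\psi_H(u)$ by $u$. The resulting expression increases with $\mathbb V_K$ up to $H^2T/(4e)$. Since $H\ge3$, we may substitute the bound on $\mathbb V_K$, which gives the claim. ∎

## Appendix E. Proof of Theorem 3

Trees preceded by waiting states appear in Domingues et al. (2021). The change of measure follows Lai and Robbins (1985). Geometrically scaled contexts were used by Li et al. (2019) to force a logarithm in linear bandits.

Fix $0<\gamma\le(1-\alpha)/4$ and an integer $M$ with $1+\ln M\le2\gamma M$. All statements below are for large $K$, uniformly over the arms and phases that we now define.

**Parameters.** Let $D=1+\lceil\log_AS\rceil$ and $J=H-D-1$, so that $J\sim H$ by (R). For $0\le j\le J$, put
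$$\tau=\tfrac14K^{\alpha/2},\qquad q=K^{-(1-\alpha-\gamma)/(2J)},\qquad r_j=4\tau q^{-j}.$$
Then $r_0^2=K^\alpha$ and $r_J^2=K^{1-\gamma}$. Set $s_0=0$, and $s_j=\tau/r_j\le1/4$ for $j\ge1$.

There are $JM$ *phases*. Phase $i=(j-1)M+l$, with $j\in[J]$ and $l\in[M]$, has *level* $j$ and parameters
$$\sigma_i=s_j,\qquad \sqrt{n_i}=r_{j-1}+\frac lM(r_j-r_{j-1}),\qquad \beta_i=\sqrt{\frac{2(1-\gamma)\Lambda}{n_i}},\qquad \Delta_i=(1-\gamma)\sigma_i\beta_i.$$
Put $n_0=r_0^2$ and $c=(1-\gamma)^{3/2}\sqrt{2\Lambda}$. We have $\beta_i\to0$ and $c\ge4$. Moreover,
$$\frac\tau M\le\sigma_i\sqrt{n_i}\le\tau,\qquad \Delta_i=\frac{c\,\sigma_i}{\sqrt{n_i}}\ge\frac{\sigma_i^2}\tau.\tag{7}$$

**The MDP.** Unless stated otherwise, rewards equal $1/2$ and transitions are deterministic.

- There is an absorbing state $o$ and a chain $u_1\to\dots\to u_J\to o$. Every action in $u_j$ has reward $\frac12+2(s_j-s_{j-1})$.
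- There is a tree with $D$ layers, of sizes $\lceil S_0/A^{D-1}\rceil,\dots,\lceil S_0/A\rceil,S_0$. Actions above the last layer lead to the next layer, and every node is reachable from the root.
- The $m=S_0A$ pairs of the last layer are called *arms*. Arm $z$ leads to $u_1$ with probability $p_z$, and to $o$ otherwise.
- A chain of $J-1$ waiting states leads to the root.
- Each phase $i$, of level $j$, has its own initial state. One action *enters*: it reaches the root through the last $J-j$ waiting states. The other actions *leave*: they earn $\frac12+\sigma_i+\Delta_i$ and move to $o$.

All rewards lie in $[0,1]$. The construction uses at most $J(M+2)+S_0+S_0/(A-1)+D$ states. By (R), we can choose $S_0\sim S$, so $m\sim SA$. Any remaining states are unreachable.

The phases are run in order, each for $\lfloor K/(JM)\rfloor=K^{1-o(1)}$ episodes. Leftover episodes start in $o$.

An agent that enters at level $j$ pulls an arm at stage $H-j$. With $j$ stages left, the values of $u_1$ and $o$ differ by $2s_j$. Consequently, in phase $i$:

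- leaving has value $H/2+\sigma_i+\Delta_i$ and adds nothing to $\mathbb V_K$;
- pulling $z$ has value $H/2+2\sigma_ip_z$ and adds $4p_z(1-p_z)\sigma_i^2\le\sigma_i^2$ to $\mathbb V_K$.

The hard instance has $p_z=1/2$ for all arms, and we denote its law by $\mathbb P_0$. Let $C_i$ be the total number of pulls in phases $1,\dots,i$, with $C_0=0$. Under $\mathbb P_0$,
$$\mathrm{Reg}=\sum_i\Delta_i(C_i-C_{i-1}),\qquad \mathbb V_K=\sum_i\sigma_i^2(C_i-C_{i-1}).\tag{8}$$
In particular, (7) gives $\mathbb V_K\le\tau\,\mathrm{Reg}$.

**The alternatives.** The instance with law $\mathbb P_{z,i}$ differs in two ways. Arm $z$ has $p_z=(1+\tanh\beta_i)/2$, and all episodes after phase $i$ start in $o$.

Let $F_{z,i}$ be the event that $z$ is pulled fewer than $n_i$ times in phases $1,\dots,i$. Under $\mathbb P_{z,i}$, each episode of phase $i$ that does not pull $z$ has regret at least $\sigma_i\tanh\beta_i-\Delta_i\ge\gamma\sigma_i\beta_i/2$. By (7) and $n_i\le K^{1-\gamma}$, the regret in this alternative satisfies
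$$\mathrm{Reg}\ge K^{1-o(1)}\,\tau/n_i\ge K^{\gamma-o(1)}\tau\qquad\text{on }F_{z,i}.\tag{9}$$

**Lemma 10 (Change of measure).** *For each $z,i$, let $F'_{z,i}\subseteq F_{z,i}$ be determined by the history of phases $1,\dots,i$, and suppose $\mathbb P_{z,i}(F'_{z,i})\le\delta$. Then $\mathbb P_0\big(\bigcup_{z,i}F'_{z,i}\big)\to0$.*

*Proof.* Fix $z,i$. The two instances have the same rewards, and the same initial states through phase $i$. The event $F'_{z,i}$ depends on the draws of arm $z$ only through the first $n=\lceil n_i\rceil-1$ of them. Encode these as $+1$ for $u_1$ and $-1$ for $o$, and let $X$ be their sum. Their likelihood ratio, alternative over null, is
$$e^{\beta_iX}(\cosh\beta_i)^{-n}\ge e^{\beta_iX-(1-\gamma)\Lambda}.$$
By Hoeffding's inequality, $\mathbb P_0(\beta_iX<-\gamma\Lambda/2)\le e^{-\gamma^2\Lambda/16}$. Hence
$$\mathbb P_0(F'_{z,i})\le e^{-\gamma^2\Lambda/16}+e^{(1-\gamma/2)\Lambda}\delta\le2e^{-\gamma^2\Lambda/16}.$$
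There are at most $S^2A$ choices of $(z,i)$, and $\Lambda/\ln(SA)\to\infty$. ∎

The next lemma converts the forced pulls into regret. It also shows that an agent cannot escape the bound by pulling more often in order to inflate $\mathbb V_K$.

**Lemma 11 (Cost of the forced pulls).** *Let*
$$\nu=\frac c{\tau(1+q)},\qquad I=(1-2\gamma)\,mJc\tau(1-q).$$
*Under $\mathbb P_0$ we always have $\mathrm{Reg}\ge\nu\mathbb V_K$. If no $F_{z,i}$ occurs, then $\mathrm{Reg}\ge\nu\mathbb V_K+I$ and $\mathbb V_K\ge\tau^2$.*

*Proof.* Put $\omega_i=\Delta_i-\nu\sigma_i^2$. At level $j$ we have $\omega_i=w_j(\sqrt{n_i})$, where $w_j(r)=cs_j/r-\nu s_j^2$ decreases in $r$. Direct substitution gives $w_j(r_j)=\nu qs_j^2>0$ and, for $j<J$, $w_{j+1}(r_j)=w_j(r_j)$. Thus the whole sequence $(\omega_i)$ is positive and decreasing. The first claim follows from (8).

If no $F_{z,i}$ occurs, then $C_i\ge mn_i$ for every $i$. Level one alone gives $\mathbb V_K\ge ms_1^2r_1^2\ge\tau^2$. With $\omega_{JM+1}=0$, summation by parts yields
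$$\mathrm{Reg}-\nu\mathbb V_K=\sum_i(\omega_i-\omega_{i+1})C_i\ge m\sum_i\omega_i(n_i-n_{i-1}).$$

Consider level $j$, and let $t=(r_j-r_{j-1})/M$. Its $l$-th phase has $\sqrt{n_i}\ge lt$, so $(n_i-n_{i-1})/\sqrt{n_i}\ge t(2-1/l)$. Summing over the phases of this level and using the choice of $M$,
$$\sum\Delta_i(n_i-n_{i-1})\ge2(1-\gamma)\,c\,s_j(r_j-r_{j-1})=2(1-\gamma)\,c\tau(1-q).$$
Over the same phases,
$$\nu\sum\sigma_i^2(n_i-n_{i-1})=\nu\tau^2(1-q^2)=c\tau(1-q).$$
Subtracting and summing over the $J$ levels gives $I$. ∎

Since $(1-q)/(1+q)=\tanh\big(\frac12\ln\frac1q\big)$, the constants of Lemma 11 satisfy
$$4\nu I=(1-2\gamma)(1-\gamma)^3\cdot2\Lambda m\;\psi_J\big((1-\alpha-\gamma)\ln K\big).\tag{10}$$

**Conclusion of the proof.** Under $\mathbb P_0$, combining (2) with $\mathbb V_K\le\tau\,\mathrm{Reg}$ shows that, with probability at least $1-\delta$,
$$\mathbb V_K\le K^{o(1)}\tau^2\le K^\gamma\tau^2.\tag{11}$$
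Let
$$F'_{z,i}=F_{z,i}\cap\Big\{\sum_{i'\le i}\sigma_{i'}^2(C_{i'}-C_{i'-1})\le K^\gamma\tau^2\Big\}.$$
Under $\mathbb P_{z,i}$, no variance is accumulated after phase $i$. On $F'_{z,i}$, the threshold in (2) is therefore at most $K^{\gamma/2+o(1)}\tau$, and by (9) the regret exceeds it. Hence $\mathbb P_{z,i}(F'_{z,i})\le\delta$.

By Lemma 10, with $\mathbb P_0$-probability $1-o(1)$, inequality (11) holds and no $F'_{z,i}$ occurs. In that case no $F_{z,i}$ occurs either. Lemma 11 then gives $\mathbb V_K=K^{\alpha+o(1)}$ and
$$\mathrm{Reg}\ge\nu\mathbb V_K+I\ge\sqrt{4\nu I\,\mathbb V_K}.$$
Insert (10), and recall that $m\sim SA$, $J\sim H$ and $\ln(K/\mathbb V_K)\sim(1-\alpha)\ln K$. By monotonicity and homogeneity of $\psi$,
$$\frac{\mathrm{Reg}^2}{\Psi_\Lambda(\mathbb V_K)^2}\ge(1-2\gamma)(1-\gamma)^3\Big(1-\frac\gamma{1-\alpha}\Big)-o(1).$$
This holds for every fixed small $\gamma$. Letting $\gamma\to0$ sufficiently slowly proves the theorem. ∎

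**Proof of Corollary 4.** Apply Theorem 1 with $\varepsilon=1/\ln K$. Then $\eta\to0$, and the remainder is $K^{o(1)}$. In the stated range of $\mathbb V_K$, we have $\ln(H^2T/(4\mathbb V_K))\sim\ln(K/\mathbb V_K)$, and $\psi_H$ of this quantity tends to infinity. This proves the first claim.

Since $\psi_H\le4H$, Theorem 1 also shows that `UCBVI` is variance-adaptive at level $\delta_\lambda$. Admissibility gives $\ln(1/\delta_\lambda)\sim\lambda$. Theorem 3 at this level, together with the first claim, proves the second.

For the third claim, suppose the algorithm were variance-adaptive at level $\delta$. Theorem 3 would give instances with $\mathrm{Reg}\ge(1-o(1))\Psi_\Lambda(\mathbb V_K)$ with probability $1-o(1)$. This contradicts the first claim, because $\delta_\lambda\to0$ and $\limsup\lambda/\Lambda<1$. ∎

## Appendix F. Proof of Theorem 5

Use the instances of Appendix E with $\gamma=(1-\alpha)/4$ and $\delta=K^{-\gamma/3}$. Then $\Lambda$ is admissible. Equations (7)–(10) and Lemmas 10 and 11 do not use (2), so they remain available.

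Consider the alternative $\mathbb P_{z,i}$ and a phase $i'\le i$. If $n_{i'}\le n_i/4$, then $\beta_i\le\beta_{i'}/2$. Every pull in that phase then has regret at least
$$\Delta_{i'}-\sigma_{i'}\beta_i\ge\sigma_{i'}\beta_{i'}/4\ge\sigma_{i'}^2/\tau.$$
In the other phases, (7) gives $\sigma_{i'}^2\le4\tau^2/n_i$. Hence
$$\mathbb V_K\le\tau\,\mathrm{Reg}+4K\tau^2/n_i.$$
Substituting this into the assumed guarantee and solving for the regret gives $\mathbb E_{z,i}\mathrm{Reg}\le K^{o(1)}\tau\sqrt{K/n_i}$. By (9) and Markov's inequality,
$$\mathbb P_{z,i}(F_{z,i})\le K^{o(1)}\sqrt{n_i/K}\le K^{-\gamma/2+o(1)}\le\delta.$$

By Lemma 10, no $F_{z,i}$ occurs with $\mathbb P_0$-probability $1-o(1)$. Lemma 11 gives $\mathbb E_0\mathbb V_K\ge(1-o(1))\tau^2$ and
$$\mathbb E_0\mathrm{Reg}\ge\nu\,\mathbb E_0\mathbb V_K+(1-o(1))I\ge(1-o(1))\sqrt{4\nu I\,\mathbb E_0\mathbb V_K}.$$
The assumed guarantee and $\mathbb V_K\le\tau\,\mathrm{Reg}$ give $\mathbb E_0\mathbb V_K\le K^{o(1)}\tau^2$, so $\mathbb E_0\mathbb V_K=K^{\alpha+o(1)}$. The lower bound now follows from (10), $\Lambda=\frac\gamma3\ln K$ and $\psi_J(u)\ge\frac34\min\{u,4J\}$.

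For the upper bound, apply Theorem 1 with $\lambda=2\ln T$, $\Gamma=0$ and $\varepsilon=1$. The failure event contributes at most $T\delta_\lambda=o(1)$ to the expected regret. If $\mathbb V_K\le1$, the whole bound is $K^{o(1)}$. Otherwise, the value of $\psi_H$ in the bound is at most $\min\{4H,3\ln T\}$. Taking expectations and using $\mathbb E\sqrt{\mathbb V_K}\le\sqrt{\mathbb E\mathbb V_K}$ gives the claim. ∎
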